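# A SHORT PROOF OF ERGODICITY FOR THE EQUI-ENERGY SAMPLER UNDER UNIFORM MINORIZATION

Claude

*Autonomous unpublished manuscript*

Atchadé and Liu [3], in their discussion of the equi-energy (EE) sampler of Kou, Zhou and Wong [9] (KZW below), gave the following convergence theorem. If each local kernel is uniformly minorized by its target and each energy ring has positive probability under each target, then the marginals and the ergodic averages of every chain converge for all bounded measurable functions. This note gives a short proof, for the algorithm as it is run, with any number of chains on an arbitrary measurable space. The key observation is that the acceptance probability of a jump depends on the current state monotonically, through a single real number. We first describe the sampler and review the earlier arguments, and then give the proof.

**1. The sampler.** Let $(\mathcal X,\mathcal B,\lambda)$ be a measure space, let $\pi^{(0)},\dots,\pi^{(K)}$ be probability densities with values in $(0,\infty)$, and let $D_0,\dots,D_K$ be a measurable partition of $\mathcal X$. A density and its distribution share the same symbol. In KZW, $\pi^{(i)}\propto e^{-\max(h,H_i)/T_i}$ for an energy function $h$, and the $D_j=\{H_j\le h<H_{j+1}\}$ are the energy rings. These particular forms will play no role. We write $\mu(g)=\int g\,d\mu$, $Pg(x)=\int P(x,dy)g(y)$ and $\|g\|=\sup_x|g(x)|$.

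Let $T^{(i)}_{\rm MH}$ be a Metropolis–Hastings kernel with invariant distribution $\pi^{(i)}$. As in KZW, the jump probability satisfies $0<p_{\rm ee}<1$. For $i<K$, put

$$
w^{(i)}=\frac{\pi^{(i)}}{\pi^{(i+1)}},\qquad \alpha^{(i)}(x,y)=\min\left[1,\frac{w^{(i)}(y)}{w^{(i)}(x)}\right].\tag{1.1}
$$

Each chain is indexed by its own clock. Two fixed integers $0\le B\le N$ represent the burn-in and the head start of a chain over the one it feeds.

ALGORITHM 1.1 (*EE sampler*). The initial states are arbitrary, and $X^{(K)}$ is a Markov chain with kernel $T^{(K)}_{\rm MH}$. For $i<K$, let $\mu_n$ be the empirical distribution of $X^{(i+1)}_B,\dots,X^{(i+1)}_{N+n}$. Given $X_n^{(i)}=x\in D_j$, make a jump with probability $p_{\rm ee}$ and a local move otherwise. If $\mu_n(D_j)=0$, always make a local move.

*Local move.* Draw $X^{(i)}_{n+1}$ from $T^{(i)}_{\rm MH}(x,\cdot)$.

*Jump.* Draw $Y$ from $\mu_n(\cdot\mid D_j)$. The new state $X^{(i)}_{n+1}$ is $Y$ with probability $\alpha^{(i)}(x,Y)$, and $x$ otherwise.

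For a probability measure $\nu$ that charges every ring, define the jump kernel $R^{(i)}_\nu$ by

$$
R^{(i)}_\nu g(x)=g(x)+\frac1{\nu(D_j)}\int_{D_j}\alpha^{(i)}(x,y)[g(y)-g(x)]\,\nu(dy),\qquad x\in D_j.\tag{1.2}
$$

Let $\mathcal F^{(i)}_n$ be generated by all the states produced before $X^{(i)}_{n+1}$. Given $\mathcal F_n^{(i)}$, that state has law $P_n^{(i)}(X_n^{(i)},\cdot)$ for a random kernel $P_n^{(i)}$. Once $\mu_n$ charges every ring,

$$
P_n^{(i)}=(1-p_{\rm ee})T^{(i)}_{\rm MH}+p_{\rm ee}R^{(i)}_{\mu_n}.\tag{1.3}
$$

**2. Comparison with earlier proofs.** KZW identified the limit $S^{(i)}$ of (1.3) and argued by backward induction on $i$, as we do. Their passage from convergence of the kernels to convergence of the chain is incomplete; see [1, 3]. The proof in [3] introduces the invariant distribution of the kernel at each time $n$, bounds the distance between successive kernels, applies the adaptive MCMC theorems of [4], and then shows that the invariant distributions converge. Andrieu, Jasra, Doucet and Del Moral [1] pointed out that this proof concerns the Markov chain with the averaged kernels $\mathbb E[P_n^{(i)}]$, which is not the process that is simulated.

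For a slight variant of the simulated process, [1] proves the strong law with two chains on a Polish space, assuming a deterministic lower bound on the empirical ring masses. It uses a time-varying Poisson equation and a strong law for $U$-statistics. Hua and Kou [8] treat countable state spaces. Atchadé [2] and Fort, Moulines and Priouret [7] study the sampler without rings, and the convergence theorem of Schreck, Fort and Moulines [11] is stated for rings with smoothed boundaries. These last three papers assume a continuous density on a Polish space, and they also pass through the invariant distributions of the time-varying kernels. Their drift conditions allow unbounded functions and kernels that are not uniformly ergodic, which we do not consider.

Our proof iterates only the deterministic kernel $S^{(i)}$. It needs no invariant distribution for $P_n^{(i)}$, no rate of adaptation, no Poisson equation and no topology on $\mathcal X$. The closest precedent we know is the central limit theorem in Section 3.4 of [2]. There the sampler is compared directly with its limit kernel, for two chains on a compact space and under Lipschitz assumptions. Remark 3 of [1] also suggests using a uniform strong law, possibly at the price of further assumptions. We find that monotonicity supplies the required uniformity with no further assumption. The tools are classical: Doeblin's contraction, Breiman's martingale comparison of the averages of $g$ and $Sg$ [6], and Pólya's argument for monotone functions [10], familiar from the Glivenko–Cantelli theorem.

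**3. Convergence of the chains.** Here is Theorem 3.1 of [3], with its hypotheses written out. The second hypothesis is condition (iii) of Theorem 2 of KZW.

THEOREM 3.1. *In Algorithm 1.1, suppose that for every $i\in\{0,\dots,K\}$:*

(a) *there is $\varepsilon_i>0$ with $T^{(i)}_{\rm MH}(x,A)\ge\varepsilon_i\pi^{(i)}(A)$ for all $x\in\mathcal X$, $A\in\mathcal B$;*

(b) *$\pi^{(i)}(D_j)>0$ for all $j$.*

*Then, for every $i$ and every bounded measurable $f$,*

$$
\mathbb E[f(X_n^{(i)})]\to\pi^{(i)}(f)\qquad\text{and}\qquad\frac1n\sum_{k=1}^nf(X_k^{(i)})\to\pi^{(i)}(f)\quad\text{a.s.}\tag{3.1}
$$

One cannot expect $P_n^{(i)}$ to converge in total variation, since on a continuous space $\mu_n$ is singular with respect to $\pi^{(i+1)}$. The next result shows that it is enough to control one fixed test function at a time, along the path of the process. No Markov property is assumed.

THEOREM 3.2. *Let $(X_n)$ be an $\mathcal X$-valued process adapted to a filtration $(\mathcal F_n)$. Let $S$ be a transition kernel and $\pi$ a probability measure such that:*

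(i) *$\pi S=\pi$, and for some $\delta>0$, $S(x,\cdot)\ge\delta\pi$ for all $x$;*

(ii) *for each bounded measurable $g$,*

$$
e_n(g):=\mathbb E[g(X_{n+1})\mid\mathcal F_n]-Sg(X_n)\to0\quad\text{a.s.}
$$

*Then $\mathbb E[f(X_n)]\to\pi(f)$ and $n^{-1}\sum_{k=1}^nf(X_k)\to\pi(f)$ a.s. for every bounded measurable $f$.*

We prove this first, and then check its two conditions for the sampler.

PROOF OF THEOREM 3.2. We may assume $\pi(f)=0$. If $\pi(g)=0$, then $\pi(Sg)=0$, and $Sg(x)$ is the integral of $g$ against the nonnegative measure $S(x,\cdot)-\delta\pi$, which has mass $1-\delta$. By iteration,

$$
\|S^mf\|\le(1-\delta)^m\|f\|.\tag{3.2}
$$

Let $\nu_n$ be either the law of $X_n$ or the empirical distribution of $X_1,\dots,X_n$, and put $L(g)=\limsup_n|\nu_n(g)|$. We claim that, for each bounded measurable $g$,

$$
L(g)=L(Sg),\tag{3.3}
$$

almost surely in the second case. In the first case, $\nu_{n+1}(g)-\nu_n(Sg)=\mathbb E[e_n(g)]\to0$ by (ii) and bounded convergence. In the second,

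$$
\nu_n(g)-\nu_n(Sg)=\frac{M_n}n+\frac1n\sum_{k=1}^ne_k(g)+\frac{g(X_1)-g(X_{n+1})}n,
$$

where $M_n=\sum_{k=1}^n\{g(X_{k+1})-\mathbb E[g(X_{k+1})\mid\mathcal F_k]\}$. This is a martingale with increments bounded by a constant $c$. Azuma's inequality [5], $\Pr(|M_n|\ge n\eta)\le2e^{-n\eta^2/(2c^2)}$, and the Borel–Cantelli lemma give $M_n/n\to0$ a.s. The other two terms tend to $0$ a.s. by (ii) and the boundedness of $g$. This proves (3.3).

Apply (3.3) to the countably many functions $f,Sf,S^2f,\dots$. By (3.2),

$$
L(f)=L(S^mf)\le(1-\delta)^m\|f\|\qquad\text{for all }m.
$$

Hence $L(f)=0$, which gives both conclusions. $\square$

PROOF OF THEOREM 3.1. For $i=K$, Theorem 3.2 applies with $S=T^{(K)}_{\rm MH}$ and $e_n=0$. Let $i<K$ and suppose that (3.1) holds for chain $i+1$. Write $\mu=\pi^{(i+1)}$ and drop the superscript $(i)$. A fixed burn-in and head start do not affect limits of averages, so

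$$
\mu_n(\varphi)\to\mu(\varphi)\quad\text{a.s., for each bounded measurable }\varphi.\tag{3.4}
$$

By (b), we can define $S=(1-p_{\rm ee})T_{\rm MH}+p_{\rm ee}R_\mu$.

LEMMA 3.1. *Condition* (i) *of Theorem 3.2 holds.*

PROOF. By (a), we can take $\delta=(1-p_{\rm ee})\varepsilon_i$. Since $\pi(dx)=w(x)\mu(dx)$, for bounded measurable $g$,

$$
\pi(R_\mu g)-\pi(g)=\sum_j\frac1{\mu(D_j)}\iint_{D_j\times D_j}\min[w(x),w(y)]\,[g(y)-g(x)]\,\mu(dx)\mu(dy).
$$

Each integrand is integrable and antisymmetric, so the sum is $0$. Thus $R_\mu$, like $T_{\rm MH}$, preserves $\pi$. $\square$

LEMMA 3.2. *For each bounded measurable $g$, $\|P_ng-Sg\|\to0$ a.s. In particular, condition* (ii) *of Theorem 3.2 holds.*

PROOF. Fix a bounded measurable $\varphi\ge0$. For $t\in[0,\infty]$, set

$$
F_n(t)=\int\min[1,tw(y)]\,\varphi(y)\,\mu_n(dy),\qquad F(t)=\int\min[1,tw(y)]\,\varphi(y)\,\mu(dy).
$$

These functions are nondecreasing. Since $0<w<\infty$, bounded convergence shows that $F$ is continuous on $[0,\infty]$. Given $\eta>0$, choose nonrandom points $0=t_0<\dots<t_r=\infty$ with $F(t_l)-F(t_{l-1})\le\eta$. For $t\in[t_{l-1},t_l]$, monotonicity gives

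$$
F_n(t_{l-1})-F(t_{l-1})-\eta\le F_n(t)-F(t)\le F_n(t_l)-F(t_l)+\eta.
$$

By (3.4), $F_n(t_l)\to F(t_l)$ a.s. for each $l$. Letting $\eta\to0$ along a sequence, we get $\sup_t|F_n(t)-F(t)|\to0$ a.s. With $t=1/w(x)$, this yields

$$
\sup_{x\in\mathcal X}\left|\int\alpha(x,y)\varphi(y)\,(\mu_n-\mu)(dy)\right|\to0\quad\text{a.s.}\tag{3.5}
$$

By linearity, (3.5) holds for bounded measurable $\varphi$ of either sign.

Now take $\nu=\mu_n$ in (1.2). By (3.5) with $\varphi=g\mathbf 1_{D_j}$ and $\varphi=\mathbf 1_{D_j}$, the integral there converges a.s., uniformly in $x$, to its value for $\nu=\mu$. It is bounded by $2\|g\|$, and the denominator $\mu_n(D_j)$ tends a.s. to $\mu(D_j)>0$ by (3.4). There are finitely many rings. So, almost surely, (1.3) holds for all large $n$ and

$$
|e_n(g)|\le\|P_ng-Sg\|=p_{\rm ee}\|R_{\mu_n}g-R_\mu g\|\to0.\qquad\square
$$

Theorem 3.2 now gives (3.1) for chain $i$, and the induction is complete. $\square$

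We close with two by-products. First, the conclusion also holds for the Markov chain with averaged kernels $K_ng(x)=\mathbb E[P_ng(x)]$ studied in [3]. By Lemma 3.2 and bounded convergence, $K_ng(x_n)-Sg(x_n)\to0$ for every nonrandom sequence $(x_n)$. Hence $\|K_ng-Sg\|\to0$, and Theorem 3.2 applies.

Second, (a) can be weakened to $(T^{(i)}_{\rm MH})^{m_i}(x,\cdot)\ge\varepsilon_i\xi_i$ for all $x$, with any integer $m_i\ge1$ and any probability measure $\xi_i$. Indeed, $S^{m_i}$ then shrinks the oscillation $\sup g-\inf g$ by a factor of at most $1-(1-p_{\rm ee})^{m_i}\varepsilon_i$. So $\|S^mf\|\to0$ whenever $\pi(f)=0$, and the minorization was used for nothing else.
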